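\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{definition}
\newtheorem{theor}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{ex}{Example}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\G}{{\mathcal G}}

\begin{document}

\begin{center}
\LARGE{Sharp adaptive universal kernel estimators\\ in nonparametric regression}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Linke, Borisov, Ruzankin, Kutsenko, Yarovaya, and Shalnova bounded the uniform error of a local linear
estimator for an arbitrary dense design and errors that are orthogonal given the whole design.
We extend their bound to any order of smoothness and to designs that react to earlier responses, where their
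estimator can be inconsistent. We then choose the bandwidth from the data, prove a finite-sample oracle
inequality, and find the exact asymptotic accuracy of adaptation under orthogonal errors.
One estimator attains the rate $(n^{-1}\log n)^{\alpha/(2+2\alpha)}$ for regular designs on a whole scale of
H\"older classes. The logarithm is unavoidable. The attainable constants are characterized by an integral
inequality and an extremal problem in the Sobolev space of order $-1/2$.

\medskip
\textbf{Keywords:} nonparametric regression; local polynomial estimator; uniform consistency; dependent design;
orthogonal errors; adaptive estimation; exact constant.

\medskip
\textbf{2020 Mathematics subject classification:} 62G08, 62G20
\end{abstract}

\section{Introduction}

Suppose that pairs $(X_1,z_1),\ldots,(X_n,z_n)$ are recorded, in this order, and that
\begin{equation}\label{model}
X_i=f(z_i)+\varepsilon_i,\qquad i=1,\ldots,n.
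\end{equation}
Here $f$ is an unknown continuous function on $[0,1]$, possibly random, and nothing is known about the joint
law of the design points $z_i\in[0,1]$. The errors are restricted only through their first two moments. We
wish to recover $f$ in the uniform norm $\|\cdot\|_\infty$. Let $\omega_f$ be the modulus of continuity of $f$,
and let $\delta_n$ be the length of the longest interval into which the design cuts $[0,1]$.

Kernel estimators that require of the design only that $\delta_n\to0$ are called universal. They were introduced
by Borisov, Linke, and Ruzankin \cite{BLR}. Our starting point is Theorem~1 of Linke et al.\ \cite{L22}. It
concerns the local linear estimator $f^{ULL}_{n,h}$ whose kernel weights are multiplied by the spacings of the
design. If, given $f$ and the whole design, the errors are centered and orthogonal with variances at most
$\sigma^2$, then
\begin{equation}\label{old}
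\|f^{ULL}_{n,h}-f\|_\infty\le C\omega_f(h)+\zeta_n(h),\qquad
\PP\big(\zeta_n(h)>y,\ \delta_n\le c_*h\big)\le C\sigma^2\frac{\E\delta_n}{h^2y^2},
\end{equation}
where $C$ and $c_*<1/864$ depend on the kernel. Later papers treat several covariates \cite{LBR,L24} and
smooth regression functions \cite{Lsm}. As far as we know, the bounds in this line of work are optimized by a
bandwidth that depends on the unknown smoothness, and the conditions on the errors are imposed given the
whole design. This excludes autoregression and sequential experiments.

Faster uniform rates are known under stronger assumptions on the errors, such as mixing or martingale
structure with higher moments; see \cite{CC,MT,WC}. Delattre and Ga\"iffas \cite{DG} obtained adaptive bounds
at a fixed point for a predictable design and sub-Gaussian martingale errors. For Gaussian noise, exact
constants in the uniform norm were found in \cite{Kor,Don,Gai}, and exact adaptive constants in
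\cite{LS,Tsy,KT}. These results use tail estimates that orthogonality does not provide.

Our aim is to strengthen (\ref{old}) without adding assumptions on the errors. Theorem~\ref{t1} contains
(\ref{old}), for a different estimator, under a weaker condition and with a smaller bias term.
Theorem~\ref{t2} removes the need to know $\omega_f$. Theorems~\ref{t3} and~\ref{t4}, the central results,
show that the resulting estimator is optimal up to a factor $1+o(1)$. For example, take a nonrandom design
and local linear fitting, and let $f$ have unknown H\"older exponent $\alpha\in(0,2)$ and constant $L$.
With asymptotic probability at least $1-\gamma$, the uniform error is at most
\[
(1+o(1))\,\varkappa_\alpha L^{1/(1+\alpha)}
\Big(\frac{\sigma^2}{3\pi\gamma}\,\delta_n\log\frac1{\delta_n}\Big)^{\alpha/(2+2\alpha)},
\]
with $\varkappa_\alpha$ defined in (\ref{kappa}). Even for the equidistant design, no nonrandomized estimator can
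keep this guarantee for all $\alpha\in(0,2)$ and lower the constant on a set of positive measure.

The results are stated in Section~2. Section~3 relates them to earlier work and credits the ideas we borrow.
Section~4 is a summary, and Section~5 contains the proofs.

\section{Main results}

We first list the conditions. Of these, $(D)$, $(E)$, and $(D_0)$ come from \cite{L22}, and $(K)$ is the kernel
condition of that paper without symmetry.

\smallskip
$({\bf D})$ {\it Model $(\ref{model})$ holds with an almost surely continuous $f$ and observed $z_i\in[0,1]$.
The design and the errors may change with $n$, and $f$ need not be independent of the design.}

$({\bf E})$ {\it Conditionally on $f$ and $z_1,\ldots,z_n$, the errors are centered and pairwise orthogonal,
and their variances do not exceed a constant $\sigma^2>0$.}

$({\bf E}^*)$ {\it For each $n$ there are $\sigma$-fields $\G_0\subset\G_1\subset\ldots\subset\G_n$ such that
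$f$ is $\G_0$-measurable, $z_j$ is $\G_j$-measurable, and}
\[
\E(\varepsilon_j^2\mid\G_j)\le\sigma^2\quad(j\le n),\qquad
\E(\varepsilon_i\varepsilon_j\mid\G_j)=0\quad(i<j\le n).
\]

$({\bf K})$ {\it The kernel $K$ is a Lipschitz probability density on $\R$ that vanishes outside $[-1,1]$.}

$({\bf D}_0)$ {\it $\delta_n\to0$ in probability.}
\smallskip

We write $\PP_0$ and $\E_0$ for probability and expectation given $\G_0$. Limits are taken as $n\to\infty$.

\begin{rem}
Condition $(E)$ implies $(E^*)$: let every $\G_j$ be generated by $f$ and the whole design. Condition $(E^*)$
also covers martingale-difference errors with bounded conditional variances when $z_j$ is an arbitrary
function of the preceding observations.
\end{rem}

Fix an integer $r\ge1$, and let $\mathcal P$ be the space of polynomials of degree less than $r$. Local linear
fitting corresponds to $r=2$. Split $[0,1]$ into $M\ge2$ bins $B_1,\ldots,B_M$ of length $b=1/M$, and let
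$N_k$ be the number of design points in $B_k$. Given positive integers $m_k$, called quotas, put
\[
A_n=\{N_k\ge m_k\mbox{ for all }k\},\qquad v=b^2\sum_{k=1}^M\frac1{m_k}.
\]
On $A_n$, let $Y$ be the step function whose value on $B_k$ is the mean of the {\it first} $m_k$ responses
recorded in $B_k$. Outside $A_n$, all our estimators are set to zero. The design cuts $B_k$ into at most
$N_k+1$ pieces, so
\begin{equation}\label{count}
N_k\ge b/\delta_n-1.
\end{equation}

For $t\in[0,1]$ and $0<h\le1/2$, let $\bar t$ be the point of $[h,1-h]$ nearest to $t$, and put
$I(t,h)=[\bar t-h,\bar t+h]$. These windows contain $t$ and increase with $h$. For a bounded function $g$, let
$T_{t,h}g$ be the polynomial $Q\in\mathcal P$ minimizing $\int(g(z)-Q(z))^2K((z-\bar t)/h)\,dz$. Define
\[
\widehat f_{n,h}(t)=(T_{t,h}Y)(t).
\]
The bias will be measured by
\[
\mu(h)=E_f(h)+\omega_f(b),\qquad
E_f(h)=\sup_{|I|\le2h}\ \inf_{Q\in\mathcal P}\ \sup_{I}|f-Q|,
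\]
where $I$ ranges over subintervals of $[0,1]$. Clearly $E_f(h)\le\omega_f(h)$.

\begin{theor}\label{t1}
Assume $(D)$, $(E^*)$, and $(K)$, and fix $M$ and $h$. Let every quota be the largest power of two not
exceeding $\max(1,\min_kN_k)$. Then
\[
\|\widehat f_{n,h}-f\|_\infty\le C\mu(h)+\zeta_n(h),\qquad
\PP_0\big(\zeta_n(h)>y,\ \delta_n\le d\big)\le C\sigma^2\frac{d}{h^2y^2}
\]
for all $y>0$ and all $\G_0$-measurable $d\in(0,b/2]$. The constant $C$ depends only on $K$ and $r$.
\end{theor}

\begin{rem}
Under $(E)$, take $M=\lceil1/h\rceil$ and $d=\min(\delta_n,b/2)$. Then $h/2\le b\le h$ and
$\mu(h)\le2\omega_f(h)$. Taking expectations gives (\ref{old}) for $\widehat f_{n,h}$, with $c_*=1/4$.
\end{rem}

We turn to the choice of the bandwidth. Write $\widetilde\varphi(\lambda)=\int e^{-i\lambda x}\varphi(x)\,dx$.
For an even Borel weight $w$ with $1/w_0\le w\le w_0$, where $w_0$ is a constant, put
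\[
\|\varphi\|_w^2=\frac1{2\pi}\int|\lambda|\,w(\lambda)\,|\widetilde\varphi(\lambda)|^2d\lambda,\qquad
\Omega(Y,I)=\sup_\varphi\Big|\int\varphi Y\Big|.
\]
The supremum is over Lipschitz functions $\varphi$ on $\R$ that vanish outside $I$, are orthogonal to
$\mathcal P$, and satisfy $\|\varphi\|_w\le1$. Thus $\Omega(Y,I)$ measures how far $Y$ is from a polynomial on
$I$, in a Sobolev norm of order $-1/2$. If $w\equiv1$, we write $\|\varphi\|_+$ for $\|\varphi\|_w$.

Choose a maximal bandwidth $H\in[b,1/2]$, a threshold $\tau>0$, and an integer $J\ge1$, and put $R=2^J$. Let
$\tau(t)=\tau$ on $[H,1-H]$ and $\tau(t)=\tau/R$ elsewhere. Let $\widehat h(t)$ be the largest
$h\in\{H,H/2,H/4,\ldots\}$ such that
\begin{equation}\label{rule}
\Omega(Y,I(t,h))\le(1+1/R)\,\tau(t).
\end{equation}
Such an $h$ exists by Lemma~\ref{l1}(a) below. The adaptive estimator is
\begin{equation}\label{est}
\widehat f_n(t)=\frac1J\sum_{j=0}^{J-1}\widehat f_{n,\,2^{-j}\widehat h(t)}(t).
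\end{equation}
Let $v'$ be the part of the sum $v$ that comes from the bins meeting $[0,2H]\cup[1-2H,1]$, and put
\[
\rho(\tau)=\inf_{0<h\le H}\Big\{\mu(h)+\frac\tau h\Big\},\qquad
\Lambda=\frac1\pi\int_{1/H}^{1/b}\frac{d\lambda}{\lambda w(\lambda)}.
\]

\begin{theor}\label{t2}
Assume $(D)$, $(E^*)$, and $(K)$. Let $M$, the quotas, $w$, $H$, $\tau$, and $J$ be nonrandom or, more
generally, $\G_0$-measurable. Then
\[
\PP_0\big(A_n,\ \|\widehat f_n-f\|_\infty>C\rho(\tau)\big)\le
\frac{\sigma^2(v+R^2v')}{\tau^2}\big(\sqrt\Lambda+CR^3\big)^2,
\]
where $C$ depends only on $K$, $r$, and $w_0$.
\end{theor}

All the parameters can be read off the data, even if the design depends on the errors. Let $\nu$ be the
largest integer with $\delta_n\le4^{-\nu}$. If $\nu<2$, put $\widehat f_n=0$. Otherwise take
\begin{equation}\label{auto}
M=2^\nu,\quad m_k=2^{\nu-1},\quad w\equiv1,\quad H=1/2,\quad J=1,\quad \tau=2^{-\nu}\nu\log\nu.
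\end{equation}

\begin{cor}\label{c1}
Assume $(D)$, $(D_0)$, $(E^*)$, and $(K)$. With probability tending to one, the estimator given by
(\ref{est}) and (\ref{auto}) satisfies
\[
\|\widehat f_n-f\|_\infty\le C\omega_f\big(\sqrt{\delta_n}\big)+C\inf_{0<h\le1/2}
\Big\{E_f(h)+\frac{\sqrt{\delta_n}}h\log\frac1{\delta_n}\,\log\log\frac1{\delta_n}\Big\}.
\]
In particular, it is uniformly consistent. If the samples are initial segments of one infinite sequence, the
bound holds almost surely for all large $n$, and $\|\widehat f_n-f\|_\infty\to0$ almost surely.
\end{cor}

We now describe the exact asymptotics. For $\alpha>0$ and $l=\lceil\alpha\rceil-1$, let
\[
[U]_\alpha=\sup_{x\ne y}\frac{|U^{(l)}(x)-U^{(l)}(y)|}{|x-y|^{\alpha-l}},
\]
where $x,y$ range over the domain of $U$. Let $\Sigma(\alpha,L)$ consist of the functions on $[0,1]$ with
$[f]_\alpha\le L$ and $\|f\|_\infty\le L$. For real functions $U$ on $\R$, define
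\begin{equation}\label{kappa}
\|U\|_-^2=\frac1{2\pi}\int\frac{|\widetilde U(\lambda)|^2}{|\lambda|}\,d\lambda,\qquad
\varkappa_\alpha=\sup\big\{U(0):\ [U]_\alpha\le1,\ \|U\|_-\le1\big\}.
\end{equation}
Here $\widetilde U$ is the distributional Fourier transform, and $\|U\|_-=\infty$ if it is not a function.
Lemma~\ref{l3} shows that $0<\varkappa_\alpha<\infty$. Two more conditions will be used.

\smallskip
$({\bf Q})$ {\it The number $M=M_n\to\infty$ and the quotas are nonrandom, the ratios $m_k/M$ are bounded away
from zero and infinity uniformly in $k$ and $n$, and $\PP(A_n)\to1$.}

$({\bf Q}_0)$ {\it The design is nonrandom, $M=\lceil\sqrt n\rceil$, and
$m_k=N_k=(1+o(1))\,n\int_{B_k}p$ uniformly in $k$, where $p$ is a positive Lipschitz density on $[0,1]$.}
\smallskip

\begin{rem}\label{rq}
Condition $(Q)$ does not restrict the dependence of the design. Suppose that $\PP(\delta_n\le d_n)\to1$ for
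some nonrandom $d_n\to0$; such a sequence exists under $(D_0)$. By (\ref{count}), condition $(Q)$ holds with
$M=\lceil d_n^{-1/2}\rceil$ and $m_k=\lceil b/d_n\rceil-1$, and then $v\sim d_n$.

Condition $(Q_0)$ is a special case of $(Q)$, with $v\sim n^{-1}\int_0^1dz/p(z)$. It holds for the design
formed by the quantiles of $p$ of levels $i/n$. By Bernstein's inequality, it also holds for almost every
realization of an i.i.d.\ sequence with density $p$.
\end{rem}

For a positive Borel function $c$ on a Borel set $\mathcal A\subset[0,r]$, put
\[
\psi_n(\alpha,L)=\varkappa_\alpha L^{1/(1+\alpha)}\Big(c(\alpha)\,v\log\frac1v\Big)^{\alpha/(2+2\alpha)},\qquad
\Gamma(c,\mathcal A)=\frac1{2\pi}\int_{\mathcal A}\frac{d\alpha}{(1+\alpha)^2c(\alpha)}.
\]

\begin{theor}\label{t3}
Assume $(D)$, $(E^*)$, $(K)$, and $(Q)$, and let $c$ be positive and continuous on $[0,r]$. In (\ref{est}), take
\[
\tau^2=v\log(1/v),\qquad H=v^{1/(2+2r)},\qquad R\to\infty,\qquad R^6=o(\log(1/v)).
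\]
Put $w(\lambda)=c(\beta)$ for $|\lambda|=v^{-1/(2+2\beta)}$, $0\le\beta\le r$, with $w=c(r)$ for smaller
and $w=c(0)$ for larger $|\lambda|$. Suppose that $f\in\Sigma(\alpha,L)$ almost surely, where $L>0$ and
$\alpha\in(0,r)$ is not an even integer. Then, for every $\eta>0$,
\[
\limsup\PP\big(\|\widehat f_n-f\|_\infty>(1+\eta)\psi_n(\alpha,L)\big)\le\sigma^2\,\Gamma(c,[0,r]).
\]
Here $f$ may also change with $n$, so the bound is uniform in $f$ and in the law of the errors.
\end{theor}

This estimator does not involve $\alpha$, $L$, or $\sigma$. The value of $\sigma$ affects only the confidence
level. In the converse statement, an estimator is any Borel function $f_n^*(t)$ of $t$ and the observations.
It may depend on $L$, $\sigma$, and $p$.

\begin{theor}\label{t4}
Assume $(Q_0)$. Let $L>0$ and $\gamma\in[0,1)$, and let $c$ be a positive Borel function on a Borel set
$\mathcal A\subset(0,r)$. Suppose that estimators $f_n^*$ satisfy
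\begin{equation}\label{attain}
\limsup\ \sup\ \PP\big(\|f_n^*-f\|_\infty>(1+\eta)\psi_n(\alpha,L)\big)\le\gamma
\qquad\mbox{for all }\alpha\in\mathcal A,\ \eta>0,
\end{equation}
where the supremum is over nonrandom $f\in\Sigma(\alpha,L)$ and errors satisfying $(E)$. Then
$\sigma^2\,\Gamma(c,\mathcal A)\le\gamma$.
\end{theor}

Theorems~\ref{t3} and~\ref{t4} together give the following characterization.

\begin{cor}\label{c2}
Assume $(Q_0)$. Let $\mathcal A$ be $(0,r)$ without the even integers, let $c$ be positive and continuous on
$[0,r]$, and let $\gamma\in(0,1)$. Estimators with property (\ref{attain}) exist if and only if
\[
\frac{\sigma^2}{2\pi}\int_0^r\frac{d\alpha}{(1+\alpha)^2c(\alpha)}\le\gamma .
\]
In particular, the least attainable constant function is $c=r\sigma^2/(2\pi(r+1)\gamma)$.
\end{cor}

\begin{rem}\label{rlog}
Take $\gamma=0$ and $c\equiv1$ in Theorem~\ref{t4}. It follows that a single estimator can have error
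$o_p((n^{-1}\log n)^{\alpha/(2+2\alpha)})$, uniformly over $\Sigma(\alpha,L)$ and $(E)$, on a Borel set of
exponents only if this set has measure zero.
\end{rem}

\section{Comparison with some known approaches}

To pass from $(E)$ to $(E^*)$, one has to change the estimator of \cite{L22}. The spacing attached to an
observation depends on later design points, and so it may be correlated with the error.

\begin{ex}
Let $f=0$ and $n=2m$, and let the errors be independent symmetric signs. Put
\[
z_{2i-1}=\frac im,\qquad z_{2i}=\frac1m\Big(i-\frac12-\frac{X_{2i-1}}4\Big),\qquad i=1,\ldots,m.
\]
Then $\delta_n\le2/n$, and $(E^*)$ holds with $\G_j=\sigma(\varepsilon_1,\ldots,\varepsilon_{j-1})$. Let $K$ be
symmetric, $t\in(0,1)$, $h\to0$, and $nh\to\infty$. By Lemma~1 of \cite{L22}, the weight of $X_j$ in
$f^{ULL}_{n,h}(t)$ is $(1+o(1))h^{-1}K((t-z_j)/h)$ times the spacing to the left of $z_j$, uniformly in $j$. Hence
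\[
f^{ULL}_{n,h}(t)=\frac1{mh}\sum_{i=1}^mK\Big(\frac{t-i/m}h\Big)
\Big[\Big(\frac12+\frac{\varepsilon_{2i-1}}4\Big)\varepsilon_{2i-1}
+\Big(\frac12-\frac{\varepsilon_{2i-1}}4\Big)\varepsilon_{2i}\Big]+o(1).
\]
The brackets are independent and bounded, with mean $1/4$. Thus $f^{ULL}_{n,h}(t)\to1/4\ne f(t)$ in
probability, whereas the estimator of Corollary~\ref{c1} is uniformly consistent. \hfill$\square$
\end{ex}

\begin{rem}
If $\E\delta_n=O(1/n)$ and $\alpha\le1$ is known, (\ref{old}) gives the rate $n^{-\alpha/(2+2\alpha)}$, which is
at best $n^{-1/4}$. Theorem~\ref{t1} with $M=\lceil\sqrt n\rceil$ and $h=n^{-1/(2+2\alpha)}$ gives this rate for
every $\alpha\le r$. By Remark~\ref{rlog}, the logarithm in Theorem~\ref{t3} is the price of not knowing
$\alpha$. For an i.i.d.\ design with a positive Lipschitz density, $\E\delta_n$ has order $n^{-1}\log n$. In
that case Theorem~\ref{t3}, applied conditionally on the design, reaches without knowledge of $\alpha$ the
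order that (\ref{old}) gives with the best bandwidth.
\end{rem}

\begin{rem}
Several of our tools are borrowed. Choosing the largest acceptable window goes back to Lepski \cite{Lep}. A rule
that compares a discrepancy from polynomials with one threshold at all scales appears in \cite{CGM}, for
independent sub-Gaussian errors and an $\ell_2$ discrepancy. The link between exact constants and extremal
problems is due to Donoho \cite{Don}, and was developed for adaptation in \cite{KT}. Using the first visits to a
bin is a form of Doob's optional skipping. Bounding a kernel sum uniformly through its Fourier transform is
Parzen's device \cite{Par}. The error law in the proof of Theorem~\ref{t4} is built in the manner of extremal
laws for multivariate Chebyshev inequalities \cite{MO}.

What we believe to be new is the role of the norm $\|\cdot\|_-$, which takes the place of the $L_2$ norm of the
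Gaussian theory. Orthogonal noise has the same bound on its mean energy in this norm in every octave of
frequencies, and it can spend that energy on imitating one bump of random place and width. The averaging in
(\ref{est}) then attains $\varkappa_\alpha$ without solving the problem (\ref{kappa}).
\end{rem}

\section{Conclusion}

Dense filling of the domain and sequential orthogonality of the errors suffice for uniformly consistent
estimation with no prior choice of a bandwidth. Under the same condition on the errors, one estimator adapts to
a scale of H\"older classes with an explicit asymptotic constant. For regular designs this constant is
the best possible, even under the stronger condition $(E)$.

The lower bound concerns nonrandomized estimators. For even integers $\alpha$, Theorem~\ref{t2} gives the rate,
but we make no claim about the constant. The number $\varkappa_\alpha$ is defined variationally, and we have no
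closed form for it.

\section{Proofs}

The letter $C$ denotes constants depending only on $K$, $r$, and $w_0$. Probability spaces are assumed complete,
so suprema over $t$ of jointly Borel functions are measurable. This applies to (\ref{est}), since an affine
change of variable shows that $\Omega(Y,I(t,h))$ is lower semicontinuous in $(Y,t)$.

An {\it $h$-atom} is a function on $\R$ that vanishes outside an interval of length $2h$ and has Lipschitz
constant at most $h^{-2}$. An $h$-atom $\varphi$ is bounded by $1/h$, so
\begin{equation}\label{atom}
\|\varphi\|_1\le2,\quad \|\varphi\|_2^2\le2/h,\quad \|\varphi'\|_2^2\le2/h^3,\quad
\|\varphi\|_w^2\le w_0\|\varphi\|_2\|\varphi'\|_2\le2w_0/h^2.
\end{equation}

Let $a_{ik}$ be the indicator that $z_i\in B_k$ and at most $m_k$ of the points $z_1,\ldots,z_i$ lie in $B_k$.
On the whole probability space, define
\[
e_k=\frac1{m_k}\sum_{i=1}^na_{ik}\varepsilon_i,\qquad e=\sum_{k=1}^Me_k{\bf 1}_{B_k}.
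\]
On $A_n$ we have $Y=g+e$, where $\|g-f\|_\infty\le\omega_f(b)$.

\begin{lem}\label{l1}
(a) If a Lipschitz function $\varphi$ vanishes outside an interval of length $2h$, then
$\|\varphi\|_1\le C_0h\|\varphi\|_w$, where $C_0=4\sqrt{w_0}$.

(b) For $x\in I(t,h)$, we have $(T_{t,h}u)(x)=\int W_{t,h}(x,z)u(z)\,dz$, where $W_{t,h}(x,\cdot)/C$ is an
$h$-atom supported in $I(t,h)$.

(c) On $A_n$, we have $|(T_{t,h}g)(t)-f(t)|\le C\mu(h)$ and $\Omega(g,I(t,h))\le C_0h\mu(h)$.
\end{lem}

{\it Proof}. (a) Split Plancherel's integral at $|\lambda|=1/(2h)$ and use $|\widetilde\varphi|\le\|\varphi\|_1$:
\[
\|\varphi\|_1^2\le2h\|\varphi\|_2^2\le\pi^{-1}\|\varphi\|_1^2+4h^2\|\varphi\|_+^2.
\]
Hence $\|\varphi\|_1\le4h\|\varphi\|_+\le C_0h\|\varphi\|_w$.

(b) If $Q_0,\ldots,Q_{r-1}$ are the orthonormal polynomials for the weight $K$, then
\[
W_{t,h}(x,z)=\frac1hK\Big(\frac{z-\bar t}h\Big)\sum_{j<r}Q_j\Big(\frac{x-\bar t}h\Big)Q_j\Big(\frac{z-\bar t}h\Big).
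\]
Each $KQ_j$ is Lipschitz on $\R$, and $|x-\bar t|\le h$.

(c) Some $Q\in\mathcal P$ is within $\mu(h)$ of both $f$ and $g$ on $I(t,h)$. Since $T_{t,h}Q=Q$, it remains to
apply (a), (b), and (\ref{atom}) to the integrals against $g-Q$. \hfill$\square$

\begin{lem}\label{l2}
Assume $(E^*)$, and let the parameters of the estimator and $h>0$ be $\G_0$-measurable. There are random
variables $\xi(h)$ and $Z$ with the following properties.

(a) $|\int\varphi e|\le\xi(h)$ for all $s$-atoms $\varphi$ with $s\ge h$, and $\E_0\xi^2(h)\le2\sigma^2v/h^2$.

(b) $|\int\varphi e|\le Z\|\varphi\|_w$ for all Lipschitz $\varphi$ vanishing outside an interval of length $2H$,
and $\E_0Z^2\le\sigma^2v(\sqrt\Lambda+C)^2$.

The same holds with $v'$ in place of $v$ if $e$ is restricted to the bins that enter $v'$.
\end{lem}

{\it Proof}. The variable $a_{ik}$ is $\G_i$-measurable. Conditioning on $\G_j$ therefore gives
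$\E_0a_{ik}a_{jk'}\varepsilon_i\varepsilon_j=0$ for $i<j$ and all $k,k'$. Moreover, $a_{ik}a_{ik'}=0$ for
$k\ne k'$, and $\E_0\sum_ia_{ik}\varepsilon_i^2\le\sigma^2\E_0\sum_ia_{ik}\le\sigma^2m_k$. So the $e_k$ are
conditionally orthogonal, with $\E_0e_k^2\le\sigma^2/m_k$. The Fourier transform of ${\bf 1}_{B_k}$ is bounded
by $\min(b,2/|\lambda|)$, whence
\begin{equation}\label{spec}
\E_0|\widetilde e(\lambda)|^2\le\sigma^2v\min\big(1,\,4(b\lambda)^{-2}\big).
\end{equation}

(a) By (\ref{atom}), $\|\varphi\|_2^2+h^2\|\varphi'\|_2^2\le4/h$. The Plancherel identity and the Cauchy--Schwarz
inequality give
\[
\Big|\int\varphi e\Big|^2\le\frac2{\pi h}\int\frac{|\widetilde e(\lambda)|^2}{1+h^2\lambda^2}\,d\lambda=:\xi^2(h).
\]
The moment bound follows from (\ref{spec}).

(b) Use the Cauchy--Schwarz inequality for $|\lambda|>1/H$, and $|\widetilde\varphi|\le C_0H\|\varphi\|_w$ for
$|\lambda|\le1/H$. This shows that we may take
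\[
Z=\Big(\frac1{2\pi}\int_{|\lambda|>1/H}\frac{|\widetilde e(\lambda)|^2}{|\lambda|w(\lambda)}\,d\lambda\Big)^{1/2}
+\frac{C_0H}{2\pi}\int_{|\lambda|\le1/H}|\widetilde e(\lambda)|\,d\lambda.
\]
By (\ref{spec}), the conditional second moments of the two terms are at most $\sigma^2v(\Lambda+2w_0/\pi)$ and
$C\sigma^2v$. Minkowski's inequality completes the proof. The argument for a subfamily of bins is identical.
\hfill$\square$

\medskip
{\it Proof of Theorem~\ref{t1}}. For a nonrandom $m$, let $\xi_m(h)$ be the variable of Lemma~\ref{l2}(a) when all
quotas equal $m$, so that $v=b/m$. If the selected quota is $m$ and no bin is empty, Lemma~\ref{l1} gives
$\|\widehat f_{n,h}-f\|_\infty\le C\mu(h)+C\xi_m(h)$. Let $\zeta_n(h)$ be the positive part of
$\|\widehat f_{n,h}-f\|_\infty-C\mu(h)$. If $\delta_n\le d\le b/2$, then $\min_kN_k\ge b/(2d)\ge1$ by
(\ref{count}), so the selected quota exceeds $b/(4d)$. By Chebyshev's inequality,
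\[
\PP_0\big(\zeta_n(h)>y,\ \delta_n\le d\big)\le\sum_{j\ge0:\ 2^j>b/(4d)}\frac{C\sigma^2b}{2^jh^2y^2}
\le\frac{8C\sigma^2d}{h^2y^2}.
\]
\hfill$\square$

\medskip
{\it Proof of Theorem~\ref{t2}}. Write $\rho=\rho(\tau)$ and introduce the $\G_0$-measurable variables
\[
h_*=\frac\tau{2\rho},\qquad h'=\frac{h_*}{C_0R},\qquad h''=\frac{h'}R.
\]
Every $h\le H$ with $\mu(h)+\tau/h<2\rho$ exceeds $h_*$. Since $\mu$ is nondecreasing, it follows that $h_*\le H$
and $\mu(h_*)\le\rho$. Let $\mathcal E=\{Z\le\tau,\ \xi(h'')\le\rho/R\}$. By Lemma~\ref{l2},
\begin{equation}\label{bad}
1-\PP_0(\mathcal E)\le\frac{\sigma^2v}{\tau^2}\big((\sqrt\Lambda+C)^2+8C_0^2R^6\big).
\end{equation}

We work on $A_n\cap\mathcal E$ and take $t\in[H,1-H]$. For $h\le h'$, Lemma~\ref{l1}(c) gives
\[
\Omega(Y,I(t,h))\le C_0h'\rho+Z\le\tau/(2R)+\tau.
\]
Hence $\widehat h(t)\ge h'/2$, and each bandwidth $s$ used in (\ref{est}) lies in $[h'',\widehat h(t)]$. For such $s$,
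\begin{equation}\label{noise}
|(T_{t,s}e)(t)|\le C\xi(h'')\le C\rho/R.
\end{equation}
If $s\le h_*$, then $|(T_{t,s}g)(t)-f(t)|\le C\mu(h_*)\le C\rho$. If $s>h_*$, consider
$\varphi=W_{t,s}(t,\cdot)-W_{t,h_*}(t,\cdot)$. It is orthogonal to $\mathcal P$, vanishes outside
$I(t,\widehat h(t))$, and satisfies $\|\varphi\|_w\le C/h_*$. By (\ref{rule}),
\[
|(T_{t,s}g)(t)-(T_{t,h_*}g)(t)|\le\Big|\int\varphi Y\Big|+\Big|\int\varphi e\Big|\le3\tau\|\varphi\|_w\le C\rho.
\]
In both cases,
\begin{equation}\label{each}
|\widehat f_{n,s}(t)-f(t)|\le C\rho(\tau)\quad\mbox{for every bandwidth $s$ in (\ref{est})}.
\end{equation}

For $t\notin[H,1-H]$, all the windows lie in $[0,2H]\cup[1-2H,1]$. We repeat the argument with $e$ restricted to
the bins meeting this set, and with $(v',\tau/R)$ in place of $(v,\tau)$. This gives an event $\mathcal E'$ that
satisfies (\ref{bad}) with $R^2v'$ in place of $v$, and such that, on $A_n\cap\mathcal E'$,
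\begin{equation}\label{edge}
\sup_{t\notin[H,1-H]}|\widehat f_n(t)-f(t)|\le C\rho(\tau/R).
\end{equation}
Since $\rho(\tau/R)\le\rho(\tau)$, the theorem follows. \hfill$\square$

\medskip
{\it Proof of Corollary~\ref{c1}}. For a nonrandom $\nu\ge2$ and the parameters (\ref{auto}), let $F_{\nu,n}$ be
the event whose probability is bounded in Theorem~\ref{t2}. Here $v'\le v=2\cdot4^{-\nu}$ and $\Lambda\le\nu$. So
$\PP(F_{\nu,n})\le C\sigma^2/(\nu\log^2\nu)$, which is summable in $\nu$. The selected $\nu$ tends to infinity in
probability. Hence the corresponding event $F_{\nu,n}$ has probability tending to zero. For the selected $\nu \ge 2$,
the event $A_n$ occurs by (\ref{count}). Also $2^{-\nu}<2\sqrt{\delta_n}$ and $\nu\le\log(1/\delta_n)$, which gives
the stated bound.

For a single infinite sequence and fixed $\nu$, the function $Y$ does not change once the quotas are filled. So
$F_{\nu,n}$ increases with $n$, and $\bigcup_nF_{\nu,n}$ obeys the same probability bound. By the Borel--Cantelli
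lemma, only finitely many of these unions occur. Finally, $\delta_n$ is monotone and therefore tends to zero
almost surely. \hfill$\square$

\medskip
The next lemma is needed for both Theorems~\ref{t3} and~\ref{t4}. Let $\mathcal S_0$ be the space of real Schwartz
functions whose Fourier transforms have compact support in $\R\setminus\{0\}$.

\begin{lem}\label{l3}
Let $\alpha\in(0,r)$.

(a) We have $0<\varkappa_\alpha<\infty$. Suppose that $U_n$ is defined on $[-S_n,S_n]$, where $S_n\to\infty$, that
$[U_n]_\alpha\le1$, and that $\limsup|\int\varphi U_n|\le\|\varphi\|_+$ for all $\varphi\in C_c^\infty(\R)$. Then
$\limsup|U_n(0)|\le\varkappa_\alpha$.

(b) There is a sequence $u_1,u_2,\ldots$ in $\mathcal S_0$, independent of $\alpha$, with the following property.
For every $q>1$, some $j$ satisfies $[u_j]_\alpha<1$, $\|u_j\|_-<q$, and $u_j(0)>\varkappa_\alpha$. The least
such $j$ is a Borel function of $\alpha$.
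\end{lem}

{\it Proof}. (a) Positivity follows by rescaling any $u\in\mathcal S_0$ with $u(0)>0$. Let $\chi\in C_c^\infty$ be a
probability density. A function $U$ with $[U]_\alpha\le1$ differs from its Taylor polynomial of degree $l$ at
zero by at most $|x|^\alpha$. The matrix $(\int x^{i+j}\chi)_{i,j\le l}$ is invertible. So bounds on
$\int x^j\chi U$, $j\le l$, give bounds on the Taylor coefficients. Since
$|\int\varphi U|\le\|\varphi\|_+\|U\|_-$, this proves that $\varkappa_\alpha<\infty$.

By the same bounds and the Arzel\`a--Ascoli theorem, every subsequence of $U_n$ has a further subsequence that
converges locally uniformly, together with $l$ derivatives. Its limit $U$ satisfies $[U]_\alpha\le1$ and
$|\int\varphi U|\le\|\varphi\|_+$ for all $\varphi\in C_c^\infty$. The Riesz representation theorem gives a
function $F$ with $(2\pi)^{-1}\int|F|^2|\lambda|^{-1}d\lambda\le1$ and
$\int\varphi U=(2\pi)^{-1}\int\overline{\widetilde\varphi}F$. Both $U$ and $F$ are tempered, so $\widetilde U=F$.
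Thus $\|U\|_-\le1$ and $|U(0)|\le\varkappa_\alpha$.

(b) Let $\mathcal H$ be the separable Hilbert space of real functions with squared norm
$\int|\widetilde U|^2(|\lambda|^{-1}+|\lambda|^{2r+2})\,d\lambda$. The space $\mathcal S_0$ is dense in
$\mathcal H$, so we can choose a dense sequence $u_j\in\mathcal S_0\setminus\{0\}$. By Fourier inversion, the norm
of $\mathcal H$ dominates $\sup|U^{(i)}|$ for $i\le r$. Hence $U(0)$, $[U]_\alpha$, and $\|U\|_-$ are continuous on
$\mathcal H$. If $U$ is admissible in (\ref{kappa}), so is its convolution with
$\epsilon^{-1}\chi(\cdot/\epsilon)$. This convolution belongs to $\mathcal H$, and its value at zero tends to
$U(0)$ as $\epsilon\to0$. Therefore
\[
\varkappa_\alpha=\sup_j\frac{u_j(0)}{\max([u_j]_\alpha,\|u_j\|_-)}.
\]
On each interval $(l,l+1]$, the map $\alpha\mapsto[u_j]_\alpha$ is a supremum of continuous functions. So this map
and $\varkappa_\alpha$ are Borel, which gives the measurability claim.

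Finally, the dilation $U\mapsto s^\alpha U(\cdot/s)$ preserves $[U]_\alpha$, multiplies $U(0)$ by $s^\alpha$, and
multiplies $\|U\|_-$ by $s^{1+\alpha}$. Apply it with $s^{1+\alpha}=q$ to a nearly extremal $U\in\mathcal H$, and
multiply the result by a number slightly below one. The three strict inequalities then hold for this function,
and hence for a nearby $u_j$. \hfill$\square$

\medskip
In the two remaining proofs, $\tau^2=v\log(1/v)$ and
\begin{equation}\label{scale}
h_n=h_n(\alpha)=\big(\sqrt{c(\alpha)}\,\tau/L\big)^{1/(1+\alpha)},\qquad a_n=a_n(\alpha)=Lh_n^\alpha.
\end{equation}
Thus $a_nh_n=\sqrt{c(\alpha)}\,\tau$ and $\psi_n(\alpha,L)=\varkappa_\alpha a_n$.

\medskip
{\it Proof of Theorem~\ref{t3}}. All $O$- and $o$-terms below have nonrandom bounds that are uniform in $t$ and in
$f\in\Sigma(\alpha,L)$.

{\it Step 1: the good event.} By $(Q)$, $v$ has order $b^2$. So $b\le H$ for large $n$, and $v'=O(Hv)$, whence
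$R^2v'=o(v)$. The substitution $\lambda=v^{-1/(2+2\beta)}$ gives
\[
\Lambda=\Gamma(c,[0,r])\log(1/v)+O(1).
\]
By Lemma~\ref{l2}(a), $\PP(\xi(h_n)>a_n/R)=O(R^2/\log(1/v))\to0$. Put
\[
\mathcal E_n=A_n\cap\mathcal E\cap\mathcal E'\cap\{\xi(h_n)\le a_n/R\}\cap\{f\in\Sigma(\alpha,L)\}.
\]
Then (\ref{bad}) yields $\limsup(1-\PP(\mathcal E_n))\le\sigma^2\Gamma(c,[0,r])$. It remains to prove that
$\|\widehat f_n-f\|_\infty\le(\varkappa_\alpha+o(1))a_n$ on $\mathcal E_n$.

{\it Step 2: reduction to the bias at interior points.} Taylor's formula gives $E_f(h)\le Lh^\alpha$. If
$\alpha>1$, the derivatives $f'$ are uniformly bounded on $\Sigma(\alpha,L)$. So in all cases
$\omega_f(b)=O(v^{\min(\alpha,1)/2})=o(a_n)$. Since $\alpha<r$, we have $h_n\le H$ for large $n$. The choices
$h=h_n$ and $h=h_n/\sqrt R$ show that
\[
\rho(\tau)=O(a_n),\qquad\rho(\tau/R)=o(a_n).
\]
By (\ref{edge}), the points $t\notin[H,1-H]$ can be ignored. For $t\in[H,1-H]$, put
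$\Delta(t,s)=f(t)-(T_{t,s}f)(t)$. By (\ref{noise}) and (\ref{each}), every bandwidth $s$ in (\ref{est}) satisfies
\begin{equation}\label{red}
f(t)-\widehat f_{n,s}(t)=\Delta(t,s)+o(a_n),\qquad\Delta(t,s)=O(a_n).
\end{equation}
Moreover, by Lemma~\ref{l1}(b),
\begin{equation}\label{small}
|\Delta(t,s)|\le CE_f(s)\le C(s/h_n)^\alpha a_n.
\end{equation}

{\it Step 3: large accepted bandwidths.} Along any subsequence of indices $n$, choose arbitrary outcomes in
$\mathcal E_n$, points $t=t_n\in[H,1-H]$, and bandwidths $s=s_n\le\widehat h(t)$ with $S_n=s/h_n\to\infty$. We
claim that
\begin{equation}\label{large}
\limsup|\Delta(t,s)|/a_n\le\varkappa_\alpha.
\end{equation}
Put $V_n(x)=a_n^{-1}(f-T_{t,s}f)(t+h_nx)$ for $|x|\le S_n$, so that $V_n(0)=\Delta(t,s)/a_n$. Fix
$\varphi\in C_c^\infty$ and let
\[
\varphi_n(z)=\frac1{h_n}\varphi\Big(\frac{z-t}{h_n}\Big),\qquad\chi_n(z)=\int\varphi_n(x)W_{t,s}(x,z)\,dx.
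\]
For large $n$, both functions vanish outside $I(t,s)$. The function $\varphi_n$ is a bounded multiple of an atom
of scale at least $h_n$, and $\chi_n$ is a bounded multiple of an $s$-atom. Their difference is orthogonal to
$\mathcal P$, because $T_{t,s}$ reproduces polynomials. Also $a_n\int\varphi V_n=\int(\varphi_n-\chi_n)f$. Writing
$f=Y-e+(f-g)$ and using (\ref{rule}), we get
\[
a_n\Big|\int\varphi V_n\Big|\le(1+1/R)\,\tau\big(\|\varphi_n\|_w+\|\chi_n\|_w\big)+O\big(\xi(h_n)+\omega_f(b)\big).
\]
The last term is $o(a_n)$, and $\tau\|\chi_n\|_w=O(\tau/s)=o(a_n)$. For each $\lambda\ne0$, the ratio
$\log(|\lambda|/h_n)/\log(1/v)$ tends to $1/(2+2\alpha)$, so $w(\lambda/h_n)\to c(\alpha)$. By dominated convergence,
\[
h_n^2\|\varphi_n\|_w^2=\frac1{2\pi}\int|\lambda|\,w(\lambda/h_n)\,|\widetilde\varphi(\lambda)|^2d\lambda
\to c(\alpha)\|\varphi\|_+^2.
\]
Since $a_nh_n=\sqrt{c(\alpha)}\,\tau$, we conclude that $\limsup|\int\varphi V_n|\le\|\varphi\|_+$. The same
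inequality holds for the even part of $V_n$, because $\|\cdot\|_+$ is invariant under reflection.

Let $Q$ be the Taylor polynomial of $f$ at $t$ of degree $l=\lceil\alpha\rceil-1$. The polynomial
$T_{t,s}f-Q=T_{t,s}(f-Q)$ is bounded by $CLs^\alpha$ on $[t-s,t+s]$. So, for $j>l$, the coefficient of $x^j$ in
$a_n^{-1}(T_{t,s}f)(t+h_nx)$ is $O(S_n^{\alpha-j})$. Only even $j$ contribute to the even part of $V_n$. Since
$\alpha$ is not an even integer, an even $j>l$ exceeds $\alpha$, and its coefficient tends to zero. Delete these
terms from the even part of $V_n$ and call the result $U_n$. Then $U_n(0)=V_n(0)$, and
$[U_n]_\alpha\le h_n^\alpha[f]_\alpha/a_n\le1$. The deleted terms tend to zero locally uniformly, so
Lemma~\ref{l3}(a) applies and proves (\ref{large}).

{\it Step 4: averaging.} Fix $\epsilon>0$. By (\ref{small}) and Step 3, there is a nonrandom $S>1$ such that, for
all $n\ge S$, on $\mathcal E_n$,
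\[
|\Delta(t,s)|\le(\varkappa_\alpha+\epsilon)a_n\quad\mbox{whenever }t\in[H,1-H],\ \ s\le\widehat h(t),\ \
s\notin[h_n/S,\,Sh_n].
\]
Indeed, counterexamples for $S=2,3,\ldots$ would contradict (\ref{small}) or (\ref{large}). At most $2\log_2S+1$
of the $J$ bandwidths in (\ref{est}) lie in $[h_n/S,Sh_n]$. By (\ref{red}), their total contribution to the error
of $\widehat f_n(t)$ is $O(a_n/J)=o(a_n)$. Hence this error is at most $(\varkappa_\alpha+\epsilon+o(1))a_n$, and
$\epsilon$ is arbitrary. \hfill$\square$

\medskip
{\it Proof of Theorem~\ref{t4}}. Suppose that $\sigma^2\Gamma(c,\mathcal A)>\gamma$. We shall construct orthogonal
errors that, with probability greater than $\gamma$, coincide with a signal the estimator has to reproduce.

{\it Step 1: a family of bumps.} Choose $q>1$ with $\sigma^2\Gamma(c,\mathcal A)>q^2\gamma$. Let $j(\alpha)$ be the
least index in Lemma~\ref{l3}(b), and write $u^\alpha=u_{j(\alpha)}$. By Lusin's theorem, there is a compact set
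$D\subset\mathcal A$ on which $c$ and $j$ are continuous and for which $\sigma^2\Gamma(c,D)>q^2\gamma$. In
particular, $j$ is locally constant on $D$ and takes finitely many values there. After removing a short piece
at the top of $D$, we may also assume that some $\beta\in\mathcal A$ exceeds $\max D$.

For $\alpha\in D$ and $\theta\in[0,1]$, put
\[
f_{\alpha,\theta}(z)=a_n(\alpha)\,u^\alpha\Big(\frac{z-\theta}{h_n(\alpha)}\Big),\qquad
{\bf f}_{\alpha,\theta}=\big(f_{\alpha,\theta}(z_i)\big)_{i\le n}.
\]
For large $n$, all the functions $\pm f_{\alpha,\theta}$ belong to the respective classes $\Sigma(\alpha,L)$.
Since $\tau=n^{-1/2+o(1)}$, there is an $\epsilon>0$ such that $h_n+b/h_n=O(n^{-\epsilon})$ uniformly on $D$.

Let $\bar p=\int_0^1dz/p(z)$, so that $nv\to\bar p$. On $D\times[0,1]$, consider the measure
\[
\Pi(d\alpha,d\theta)=\frac{\vartheta\sigma^2}{2\pi q^2}\cdot\frac{d\alpha}{(1+\alpha)^2c(\alpha)}\cdot
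\frac{d\theta}{\bar p\,p(\theta)}.
\]
We choose $\vartheta\in(0,1)$ so that its total mass $\Pi_0=\vartheta\sigma^2\Gamma(c,D)/q^2$ lies in
$(\gamma,1)$. Steps 2 and 3 show that the matrix
${\bf V}_n=\int{\bf f}_{\alpha,\theta}{\bf f}_{\alpha,\theta}^{\top}\,d\Pi$ satisfies
\begin{equation}\label{cov}
x^\top{\bf V}_nx\le\vartheta\sigma^2+o(1)\quad\mbox{uniformly over unit vectors }x\in\R^n.
\end{equation}

{\it Step 2: integration over the location.} Let $B(z_i)$ be the bin containing $z_i$. Put
\[
F=\frac1b\sum_{i=1}^n\frac{x_i}{\sqrt{p(z_i)}}\,{\bf 1}_{B(z_i)},
\]
and define $F^+$ in the same way with $|x_i|$ in place of $x_i$. By the Cauchy--Schwarz inequality and $(Q_0)$,
\begin{equation}\label{F}
\|F\|_2^2\le\|F^+\|_2^2\le\sum_k\frac{N_k}b\sum_{i:\,z_i\in B_k}\frac{x_i^2}{p(z_i)}=(1+o(1))\,n.
\end{equation}
Write $u=u^\alpha$ and $h=h_n(\alpha)$. The function $u$ is Schwartz and $p^{-1/2}$ is Lipschitz. So, for
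$z\in B(z_i)$ and $\theta\in[0,1]$,
\[
\Big|\frac{u((z_i-\theta)/h)}{\sqrt{p(\theta)}}-\frac{u((z-\theta)/h)}{\sqrt{p(z_i)}}\Big|
=O\Big(h+\frac bh\Big)\Big(1+\frac{|z-\theta|}h\Big)^{-2}.
\]
Averaging over $z\in B(z_i)$ and summing with the coefficients $x_i$, we obtain
\[
\frac{x^\top{\bf f}_{\alpha,\theta}}{a_n\sqrt{p(\theta)}}=\int F(z)\,u\Big(\frac{z-\theta}h\Big)dz
+O(n^{-\epsilon})\int F^+(z)\Big(1+\frac{|z-\theta|}h\Big)^{-2}dz.
\]
By Young's inequality and (\ref{F}), both integrals have norm $O(h\sqrt n)$ in $L_2(d\theta)$. We apply the
Plancherel identity to the first one and recall that $a_n^2h^2=c(\alpha)\tau^2$. This gives
\begin{equation}\label{loc}
\int_0^1(x^\top{\bf f}_{\alpha,\theta})^2\frac{d\theta}{p(\theta)}\le c(\alpha)\tau^2
\Big(\frac1{2\pi}\int|\widetilde F(\lambda)|^2\,|\widetilde{u^\alpha}(h_n(\alpha)\lambda)|^2d\lambda+O(n^{1-\epsilon})\Big).
\end{equation}

{\it Step 3: integration over the scale.} We claim that, uniformly in $\lambda\ne0$,
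\begin{equation}\label{sc}
\int_D|\widetilde{u^\alpha}(h_n(\alpha)\lambda)|^2\frac{d\alpha}{(1+\alpha)^2}\le\frac{\pi q^2+o(1)}{|\log\tau|}.
\end{equation}
By (\ref{scale}), $\log h_n(\alpha)=y+d(\alpha)$, where $y=(\log\tau)/(1+\alpha)$ and $d$ is a continuous function
on $D$ that does not depend on $n$. The transforms $\widetilde{u^\alpha}$ are supported in one compact subset of
$\R\setminus\{0\}$. So the integrand vanishes unless $y+\log|\lambda|$ lies in a fixed bounded interval. The
corresponding values of $\alpha$ form a set of diameter $O(1/|\log\tau|)$. For large $n$, the function
$u^\alpha=u$ is the same throughout this set, and the oscillation of $d$ on it is $o(1)$, uniformly in $\lambda$.
Now $|dy|=|\log\tau|(1+\alpha)^{-2}d\alpha$, the function $|\widetilde u|$ is even, $|\widetilde u(e^y)|^2$ is
uniformly continuous in $y$, and
\[
\int_\R|\widetilde u(e^y)|^2dy=\pi\|u\|_-^2\le\pi q^2.
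\]
This proves (\ref{sc}). Combining (\ref{F})--(\ref{sc}), we find
\[
x^\top{\bf V}_nx\le\frac{\vartheta\sigma^2\tau^2}{2\pi q^2\bar p}\cdot\frac{(\pi q^2+o(1))\,n}{|\log\tau|}.
\]
Since $n\tau^2/\bar p\sim\log(1/v)\sim2|\log\tau|$, this is (\ref{cov}).

{\it Step 4: the errors.} Let ${\bf I}$ be the identity matrix. By (\ref{cov}), the matrix
$\sigma^2{\bf I}-{\bf V}_n$ is positive definite for large $n$. Define a random vector $\varepsilon$ as follows.
With probability $\Pi_0$, draw $(\alpha,\theta)$ from $\Pi/\Pi_0$ and put
$\varepsilon=\pm{\bf f}_{\alpha,\theta}$ with an independent symmetric sign. With probability $1-\Pi_0$, let
$\varepsilon$ be centered Gaussian with covariance $(\sigma^2{\bf I}-{\bf V}_n)/(1-\Pi_0)$. Then
$\E\varepsilon=0$ and $\E\varepsilon\varepsilon^\top=\sigma^2{\bf I}$, so $(E)$ holds.

Fix $\alpha\in D$ and choose $\eta>0$ with $u^\alpha(0)\ge(1+2\eta)\varkappa_\alpha$. Apply (\ref{attain}) to
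$f=\pm f_{\alpha,\theta}$ with zero errors. The probability there is either $0$ or $1$, and $\gamma<1$. So it is
$0$ for all $n\ge n_0(\alpha)$, all $\theta$, and both signs. Therefore the estimator computed from the responses
$\pm{\bf f}_{\alpha,\theta}$ satisfies
\[
|f_n^*(\theta)|\ge a_n(\alpha)u^\alpha(0)-(1+\eta)\psi_n(\alpha,L)\ge\eta\,\psi_n(\alpha,L).
\]
Since $\alpha<\beta$, the right-hand side exceeds $2\psi_n(\beta,L)$ for large $n$.

Now take $f=0\in\Sigma(\beta,L)$ and the errors $\varepsilon$ just constructed. The measure $\Pi$ does not depend
on $n$, so Fatou's lemma gives
\[
\liminf\PP\big(\|f_n^*\|_\infty>2\psi_n(\beta,L)\big)\ge\Pi_0>\gamma.
\]
This contradicts (\ref{attain}) at the exponent $\beta$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{BLR} I.~S. Borisov, Yu.~Yu. Linke, P.~S. Ruzankin. Universal weighted kernel-type estimators for some
class of regression models. {\it Metrika} 84 (2021), 141--166.

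\bibitem{CGM} S. Chatterjee, S. Goswami, S.~S. Mukherjee. A new approach to locally adaptive polynomial
regression. arXiv:2412.19802.

\bibitem{CC} X. Chen, T. Christensen. Optimal uniform convergence rates and asymptotic normality for series
estimators under weak dependence and weak conditions. arXiv:1412.6020.

\bibitem{DG} S. Delattre, S. Ga\"iffas. Nonparametric regression with martingale increment errors.
arXiv:1010.6209.

\bibitem{Don} D.~L. Donoho. Asymptotic minimax risk for sup-norm loss: solution via optimal recovery.
{\it Probab. Theory Related Fields} 99 (1994), 145--170.

\bibitem{Gai} S. Ga\"iffas. Sharp estimation in sup norm with random design. arXiv:math/0509634.

\bibitem{KT} J. Klemel\"a, A.~B. Tsybakov. Sharp adaptive estimation of linear functionals.
{\it Ann. Statist.} 29 (2001), 1567--1600.

\bibitem{Kor} A.~P. Korostelev. An asymptotically minimax regression estimator in the uniform norm up to exact
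constant. {\it Theory Probab. Appl.} 38 (1993), 737--743.

\bibitem{Lep} O.~V. Lepski. On a problem of adaptive estimation in Gaussian white noise.
{\it Theory Probab. Appl.} 35 (1990), 454--466.

\bibitem{LS} O.~V. Lepski, V.~G. Spokoiny. Optimal pointwise adaptive methods in nonparametric estimation.
{\it Ann. Statist.} 25 (1997), 2512--2546.

\bibitem{Lsm} Yu.~Yu. Linke. On the accuracy of uniform approximation of smooth regression functions by universal
local constant kernel estimators (in Russian). {\it Sib. Electron. Math. Rep.} 21 (2024), 1450--1459.

\bibitem{LBR} Yu.~Yu. Linke, I.~S. Borisov, P.~S. Ruzankin. Universal kernel-type estimation of random fields.
{\it Statistics} 57 (2023), 785--810.

\bibitem{L22} Yu. Linke, I. Borisov, P. Ruzankin, V. Kutsenko, E. Yarovaya, S. Shalnova. Universal local linear
kernel estimators in nonparametric regression. {\it Mathematics} 10 (2022), 2693; arXiv:2207.00786.

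\bibitem{L24} Yu. Linke, I. Borisov, P. Ruzankin, V. Kutsenko, E. Yarovaya, S. Shalnova. Multivariate universal
local linear kernel estimators in nonparametric regression: uniform consistency.
{\it Mathematics} 12 (2024), 1890.

\bibitem{MO} A.~W. Marshall, I. Olkin. Multivariate Chebyshev inequalities.
{\it Ann. Math. Statist.} 31 (1960), 1001--1014.

\bibitem{MT} D.~H. Matsuoka, H. da Silva Torrent. Uniform convergence of kernel averages under fixed design with
heterogeneous dependent data. arXiv:2603.04681.

\bibitem{Par} E. Parzen. On estimation of a probability density function and mode.
{\it Ann. Math. Statist.} 33 (1962), 1065--1076.

\bibitem{Tsy} A.~B. Tsybakov. Pointwise and sup-norm sharp adaptive estimation of functions on the Sobolev
classes. {\it Ann. Statist.} 26 (1998), 2420--2469.

\bibitem{WC} Q. Wang, N. Chan. Uniform convergence rates for a class of martingales with application in
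non-linear cointegrating regression. arXiv:1402.0966.

\end{thebibliography}

\end{document}
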